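# Performance Guarantees for Recursive Robust PCA – Strongly Correlated and Unit-Root Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive robust PCA splits each incoming vector $M_t=L_t+S_t$ into a sparse part $S_t$ and a part $L_t$ that lies in a changing subspace of $\mathbb R^n$ of dimension at most $r$. Zhan, Vaswani and Qiu gave a guarantee for autoregressive $L_t$ with parameter $b\le0.4$, conditional on a property of the algorithm's own estimates. The later unconditional guarantee is stated for $b\le0.1$. We give a polynomial-time algorithm whose guarantee is uniform over all unknown $b\in[0,1]$, the random walk included. For sub-Gaussian innovations, dense subspaces and streams of polynomial length, it finds each new subspace to any prescribed accuracy within $O(r+\log n)$ frames. Any fixed fraction below $1/2$ of every row may be corrupted. Both the order of the delay and the fraction $1/2$ are optimal. No initial estimate, knowledge of the change times or bound on the outlier magnitudes is needed. With a smaller constant fraction, the same delay holds for adversarial supports and for a class of nonlinear, time-varying and long-memory dynamics.

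## I. Introduction

Robust principal components analysis (PCA) seeks the low-dimensional subspace underlying a data set in which some entries are grossly wrong. A standard formulation decomposes the data matrix into a low-rank matrix and a sparse one [2]. In the recursive version the columns arrive one at a time, the subspace changes occasionally, and each change should be learned with a short delay.

Video is the motivating example. The background $L_t$ is dense and low-dimensional, and the foreground $S_t$ is sparse. Consecutive backgrounds are nearly equal. If their coefficients follow the autoregression $a_t=ba_{t-1}+\nu_t$, then $b$ is close to one, and the correlation time $1/(1-b)$ may far exceed the acceptable delay.

Existing guarantees do not reach this regime. Recursive projected compressive sensing (ReProCS) was analyzed for independent $a_t$ in [3]. Zhan, Vaswani and Qiu [1] extended the analysis to $b\le0.4$. Both results assume that certain matrices computed by the algorithm are dense. That assumption was removed for independent data in [4], and for $b\le0.1$ in [5]. The strongest published guarantee that we know of is for NORST [6], [7]. It assumes independent $a_t$ with condition number $f$, reaches accuracy $\zeta$ after $O(f^2r\log n\log(1/\zeta))$ frames, and tolerates a fraction $c/f^2$ of outliers per row. For autoregressive data, [6] refers back to the method of [5].

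*Contribution:* We show that strong correlation costs nothing in the order of the delay or in the tolerable fraction of outliers per row. Theorem 4.3 gives delay $O(r+\log n)$ for every fixed row fraction $\rho<1/2$, with constants independent of $b\in[0,1]$, of $f$ and of $\zeta$. It assumes nothing about the algorithm's estimates.

The obstacle is not only slow mixing. On a random walk, $\ell_1$ regression breaks down at an outlier fraction of order $r^{-1/3}$, however long the window is. Whitening the data first does not reach $1/2$ either (Sec. V). We therefore replace the subspace update of ReProCS. The main new tool is a convex loss that compares short, well-separated blocks of frames at many time scales.

Several ingredients come from earlier work. Differencing before PCA is standard for nonstationary panels [8], and low rank of differences is used for batch robust PCA in [9]. Robust regression of one coordinate on others is used in [10], for independent Gaussian data with random supports. Our iteration combines the shrinking thresholds of [11], soft outlier removal as in [12], and $\ell_1$ decoding [13]. The sparse recovery step is a square-root lasso [14]. Absolute-deviation losses with block intercepts appear in [15], and small-ball arguments replace mixing in [16]. Lemma 8.2 is a square-function estimate of the type studied in [17]. Robust estimation of the autoregressive parameters themselves is a different problem, treated for stable systems in [18], [19].

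## II. Notation and Background

### A. Notation

We write $B'$ for the transpose of $B$, $B^i$ for its $i$th row regarded as a vector, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Intervals of times consist of integers. A *basis matrix* $P$ satisfies $P'P=I$. For $y\in\mathbb R^\alpha$, the vector of partial sums is
$$\bar y=(0,\ y_1,\ y_1+y_2,\ \dots)\in\mathbb R^{\alpha+1},$$
indexed by $[0,\alpha]$.

Fix $\eta\ge1$. A random vector $\xi$ is *$\eta$-sub-Gaussian* if $\mathbf E e^{h'\xi}\le e^{\eta^2\|h\|^2/2}$ for all $h$. Then $\mathbf E\xi=0$, and for unit $h$ we have $\mathbf E(h'\xi)^2\le\eta^2$ and $\mathbf E(h'\xi)^4\le16\eta^4$. Put
$$p:=\frac1{256\eta^4},\qquad \sigma:=\frac p{136\eta}.$$
Recall that the unit sphere of $\mathbb R^r$ has a $\delta$-net with at most $(1+2/\delta)^r$ points.

### B. A result from linear algebra

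**Lemma 2.1.** If $q\in[0,1]^{n\times\alpha}$ has column sums at most $k$, and all rows of $E$ have norm at most $\delta$, then $\|q\circ E\|\le\sqrt k\,\delta$.

### C. Probability bounds

**Lemma 2.2.**

1. If the scalar $X$ is $\eta$-sub-Gaussian and $\mathbf EX^2\ge1$, then $\mathbf P(|X+g|\ge1/2)\ge p$ for every real $g$. In particular, $\mathbf E|X+g|\ge p/2$.
2. If $v\in\mathbb R^r$ is $\eta$-sub-Gaussian, then $\mathbf P(\|v\|>u)\le5^re^{-u^2/(8\eta^2)}$.
3. If $B$ is $r\times\alpha$ with $r\le\alpha$, and $h'Bu$ is $\eta$-sub-Gaussian for all unit $h,u$, then $\mathbf P(\|B\|>8\eta\sqrt\alpha)\le e^{-\alpha}$.
4. If $X\in\mathbb R^\alpha$ has independent $\eta$-sub-Gaussian entries and $G$ is $\Gamma$-Lipschitz for the $\ell_1$ norm, then $\mathbf P(G(X)\le\mathbf EG(X)-u)\le e^{-u^2/(4\alpha\Gamma^2\eta^2)}$.

These facts are standard; the last is a form of the inequality in [20]. Both lemmas are proved in the Appendix.

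## III. Problem Definition

We observe $M_t=L_t+S_t\in\mathbb R^n$ for $t\in[0,t_{\max}]$. At each time we must estimate $L_t$, $S_t$ and the current subspace.

### A. Signal Model

Unknown times $0=t_0<t_1<\dots<t_{J+1}=t_{\max}+1$ divide the stream into *segments*. On the segment $[t_j,t_{j+1})$ we have $L_t=P_ja_t$, where $P_j$ is an $n\times r_j$ basis matrix and $1\le r_j\le r$. Successive subspaces need not be related.

Each segment has an unknown scale matrix $\Lambda_j\succeq\lambda^-I$, where $\lambda^->0$. We set $\tilde a_t:=\Lambda_j^{-1/2}a_t$. The $t_j$, $P_j$ and $\Lambda_j$ are deterministic.

The algorithm works on the *windows* $\mathcal I_k=[(k-1)\alpha,k\alpha]$. A window is *pure* if it lies within one segment.

**Signal Model 3.1 (autoregression).** For each $j$ there is an unknown $b_j\in[0,1]$ such that
$$\tilde a_t=b_j\tilde a_{t-1}+\xi_t,\qquad t_j<t<t_{j+1}.$$
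Within the segment, the $\xi_t$ are i.i.d., independent of $a_{t_j}$ and $\eta$-sub-Gaussian, with $\mathbf E\xi_t\xi_t'\succeq I$. The vector $\sqrt{1-b_j}\,\tilde a_{t_j}$ is $\eta$-sub-Gaussian.

The last condition holds for a start at zero, for a start in steady state, and for any start when $b_j=1$. Since $b_j^2+(1-b_j)\le1$, induction shows that
$$\sqrt{1-b_j}\,\tilde a_t\ \text{ is $\eta$-sub-Gaussian throughout the segment.}\tag{1}$$
For the same reason, the condition survives a change of the kind in [1], where new coefficients are appended starting from zero, provided that $b$ and the scaling of the old coefficients are kept.

**Signal Model 3.2 (general dynamics).** There is a filtration $(\mathcal F_t)$ such that
$$\tilde a_t-\tilde a_{t-1}=g_t+\xi_t,\qquad t_j<t<t_{j+1},$$
where $g_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the vector $\xi_t$ is $\eta$-sub-Gaussian with covariance $\succeq I$. Let $\mathcal G$ be the event that, for every pure window $\mathcal I_k$, the matrix $[g_t]_{(k-1)\alpha<t\le k\alpha}$ has norm at most $9\eta\sqrt\alpha$.

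**Remark 3.3.** The drift $g_t$ may be nonlinear, and the law of $\xi_t$ may vary with time. For a linear example, let $g_t=\sum_{k\ge1}B_k\xi_{t-k}$, summed over the innovations of the segment. Suppose that $\sup_{|z|<1}\|\sum_kB_kz^k\|\le\beta$ with $\beta\ge1$. By Parseval's identity, $\sum_tu_th'g_t$ is $\beta\eta$-sub-Gaussian for unit $h,u$. After replacing $\eta$ by $\beta\eta$, Lemma 2.2(3) gives $\mathbf P(\mathcal G^c)\le t_{\max}e^{-\alpha}$. This covers a different autoregressive parameter in $[0,1]$ for each coordinate ($\beta=1$), and fractional integration of any order in $[0,1]$ ($\beta=3$).

**Assumption 3.4 (outliers).** The support $T_t$ of $S_t$ has at most $s$ elements, where $s\ge1$. In each window, each index belongs to at most $\rho\alpha$ of the sets $T_t$. The nonzero values are arbitrary and may depend on the entire sequence $(a_t)$.

We denote the smallest magnitude of a nonzero outlier by $S_{\min}$.

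### B. Measuring denseness

For a basis matrix $P$, let $\kappa_1(P):=\max_i\|P^i\|$. We will assume that
$$\max_j\kappa_1(P_j)\le\kappa:=\frac{\sigma^2}{300\sqrt s}.\tag{2}$$
If $\kappa_1(P_j)^2\le\mu r/n$, then (2) holds whenever $s\le c(\eta)\,n/(\mu r)$. This is the form of the condition in [5], [6].

## IV. The Algorithm and Its Performance Guarantee

### A. Recursive projected CS with a differenced subspace update

**Definition 4.1.** Let $\bar s:=34s/\sigma^2$, so that $\kappa\sqrt{\bar s}\le\sigma/50$. Let $d:=p\sqrt{\alpha\lambda^-}/8$. For $\rho<1/2$, put $\varepsilon:=1-2\rho$, $c_0:=p/6$, and
$$Q:=\Big\lceil\Big(\frac{64\eta}{c_0\varepsilon}\Big)^2\Big\rceil,\quad N:=Q^Q,\quad \vartheta:=\frac{4\eta\sqrt N}{c_0},\quad N_1:=\Big\lceil\Big(\frac{4\eta\vartheta}{c_0}\Big)^2\Big\rceil\ge2N.$$
For $k\in[1,Q]$, the block length is $m_k:=Q^{k-1}$ and the lag is $\ell_k:=Q^k$.

**Definition 4.2.** For $x\in\mathbb R^{\alpha+1}$, let
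$$\varphi_{k,t}(x):=\frac1{m_k}\min_{\mu\in\mathbb R}\sum_{u=0}^{m_k-1}\big(|x_{t+u}-\mu|+|x_{t+\ell_k+u}-\mu|\big),$$
$$F_1(x):=\min_{\mu\in\mathbb R}\sum_{t=0}^\alpha|x_t-\mu|,\qquad F_2(x):=\sum_{k=1}^Q\ell_k^{-1/2}\sum_{t=0}^{\alpha-2N}\varphi_{k,t}(x),$$
$$H(x):=\sum_{t=0}^{\alpha-N_1}\big(|x_{t+N_1}-x_t|-\vartheta|x_{t+1}-x_t|\big).$$
Adding a constant to $x$ changes none of these. Define seminorms on $\mathbb R^\alpha$ by $\Psi_m(y):=F_m(\bar y)$ for $m=1,2$.

For a seminorm $\Psi$, a vector $y\in\mathbb R^\alpha$ and an $n\times\alpha$ matrix $X$, put
$$\operatorname{Reg}(\Psi,y,X):=X'\hat w,\qquad \hat w\in\arg\min_{\|w\|\le2\kappa}\Psi(y-X'w).$$

The loss $F_1$ is meant for short correlation times and $F_2$ for long ones. The sign of $H$ chooses between them.

**Algorithm 1 (subspace estimate from frames $M_0,\dots,M_\alpha$).**

1. Set $Y=[M_t-M_{t-1}]_{t=1}^\alpha$, $X_0=0$ and $\Delta_k=2^{1-k}\|Y\|_F$. Let $K\ge0$ be the least integer with $\Delta_K\le\zeta\sqrt{\lambda^-}/(\alpha^2\sqrt n)$.
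2. For $k=0,\dots,K-1$:
   - Set $U^i=\operatorname{Reg}(\|\cdot\|_1,Y^i,X_k)$ for every $i$, and $\delta_k=10\kappa\Delta_k/\sigma$.
   - By linear programming, find $q\in[0,1]^{n\times\alpha}$ with
   $$\sum_iq_{it}\le\bar s\ \text{ for all }t,\qquad\sum_t(1-q_{it})(Y_{it}-U_{it})^2\le\delta_k^2\ \text{ for all }i.\tag{3}$$
   If there is none, return the zero matrix.
   - Set $X_{k+1}=q\circ U+(1-q)\circ Y$.
3. Form a matrix $\hat D$ row by row.
   - Under Model 3.1, compute $u_m=\operatorname{Reg}(\Psi_m,Y^i,X_K)$ for $m=1,2$. Set $\hat D^i=u_2$ if $H(\bar u_2-\bar u_1)>0$, and $\hat D^i=u_1$ otherwise.
   - Under Model 3.2, set $\hat D^i=\operatorname{Reg}(\|\cdot\|_1,Y^i,X_K)$.
4. Return the projector onto the left singular vectors of $\hat D$ whose singular values exceed $d/2$.

**Algorithm 2 (tracking).** Start with $\hat\Pi=0$. At each time $t$:

1. If $t=k\alpha$ with $k\ge1$, let $\Pi_k$ be the output of Algorithm 1 on $\mathcal I_k$. If also $k\ge2$ and $\|\Pi_k-\Pi_{k-1}\|\le2\zeta/3$, *accept* it by setting $\hat\Pi=\Pi_k$.
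2. Compute $\hat S_t\in\arg\min_x\ \kappa\|x\|_1+\|(I-\hat\Pi)(M_t-x)\|$.
3. Output $\hat\Pi_{(t)}=\hat\Pi$, $\hat S_t$, $\hat L_t=M_t-\hat S_t$ and $\hat T_t=\{i:|(\hat S_t)_i|>\omega\}$.

The parameters are $\alpha,s,\rho,\eta,\lambda^-,\zeta$ and the support threshold $\omega$. A window requires one SVD and $O(n(K+1))$ linear or second-order cone programs of size polynomial in $n$ and $\alpha$. The count $K$ is logarithmic in $1/\zeta$ and in the dynamic range of the data. As in [1], we treat convex programs as solved exactly.

### B. Main Result

**Theorem 4.3.** Let $0<\zeta\le1/4$. Suppose that Assumption 3.4 and the denseness condition (2) hold, together with one of the following:

- **(a)** Signal Model 3.1 holds, the supports $(T_t)$ are independent of $(a_t)$, and $\rho<1/2$.
- **(b)** Signal Model 3.2 holds and $\rho\le\sigma^2/32$. The supports may depend on $(a_t)$ in any way.

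There is a constant $C_1$, depending only on $(\eta,\rho)$ in case (a) and only on $\eta$ in case (b), with the following property. Assume that
$$\alpha\ge C_1\big(r+\log(nt_{\max})\big)\qquad\text{and}\qquad t_{j+1}-t_j\ge3\alpha\ \text{ for all }j.$$
Then, with probability at least $1-n^{-10}$ in case (a) and at least $1-n^{-10}-\mathbf P(\mathcal G^c)$ in case (b), Algorithm 2 satisfies the following, where $e_t:=\hat S_t-S_t=L_t-\hat L_t$.

1. For all $j\ge0$ and $t\in[t_j+3\alpha,t_{j+1})$,
$$\|\hat\Pi_{(t)}-P_jP_j'\|\le\zeta\qquad\text{and}\qquad\|e_t\|\le4\zeta\|L_t\|.$$
2. For all $j\ge1$ and $t\in[t_j,t_j+3\alpha)$,
$$\|e_t\|\le4\|(I-P_{j-1}P_{j-1}')L_t\|+4\zeta\|L_t\|.$$
3. At any of these times, let $\beta_t$ be the stated bound on $\|e_t\|$. If $\beta_t\le\omega<S_{\min}-\beta_t$, then $\hat T_t=T_t$.

The proof is in Sec. VI.

### C. Discussion

The table compares the guarantees for streams of polynomial length.

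| Result | Dependence over time | Delay | Condition on the rows of the outlier matrix |
|---|---|---|---|
| [1] | $b\le0.4$ | at least of order $\zeta^{-2}\log n$ | implicit in an assumption on the estimates |
| [5] | $b\le0.1$ | at least of order $\zeta^{-2}\log n$ | a model of support motion |
| [6] | independent | $O(f^2r\log n\log(1/\zeta))$ | fraction $c/f^2$ |
| Theorem 4.3(a) | any $b\in[0,1]$ | $O(r+\log n)$ | any fixed fraction below $1/2$ |
| Theorem 4.3(b) | Model 3.2 | $O(r+\log n)$ | fraction $c(\eta)$, adversarial |

The three earlier results need an initial subspace estimate and a lower bound on outlier magnitudes. Here $S_{\min}$ matters only for reading off the support. In the model of [1], where $P_j=[P_{j-1}\ P_{j,\mathrm{new}}]$, the first term in conclusion 2 is $4\|a_{t,\mathrm{new}}\|$. Slow subspace change therefore still gives exact support recovery during each transition.

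The theorem has the following limitations.

- It concerns a new subspace update, which is slower than the SVD updates of [1], [6].
- The constants are large. For fixed $\eta$, the proof of case (a) gives $C_1=\exp(O(\varepsilon^{-2}\log(2/\varepsilon)))$. We make no claim about practical performance.
- Condition (2) is more restrictive than the set-based denseness condition that [1] places on the $P_j$.
- The parameter $\eta$ is an absolute constant for Gaussian innovations, and for independent coordinates bounded by a constant times their standard deviations. It can grow with $r$ if the coordinates are merely uncorrelated.
- Unlike [5] and [6], we do not include small dense noise.

We do not know whether the fraction $1/2$ is attainable in polynomial time at this delay when different directions have different correlation times.

### D. Proof Outline

The increments $L_t-L_{t-1}$ span the same subspace as the $L_t$. Their row space contains no vector concentrated on few frames, uniformly in $b$. Step 2 of Algorithm 1 uses this to learn the row space, halving its error in each round. It reuses the same frames, so the delay does not depend on $\zeta$. Heavily corrupted rows are few, and at this stage they are treated as outliers in every column.

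Step 3 then decodes each row. Under strong correlation, a regression error is nearly constant on a short block but differs between two distant blocks. For such a two-valued error, $\varphi_{k,t}$ increases by at least $1-2\theta$ times the difference, where $\theta$ is the larger outlier fraction of the two blocks. This bound is linear in $\theta$ even when $\theta>1/2$, so it can be averaged. A Fourier estimate shows that the two fractions nearly agree at most scales, whatever the support is. The average factor is therefore close to $1-2\rho$.

## V. Hard Examples

**The fraction $1/2$.** Let $P=(1,\dots,1)'/\sqrt n$, with $n$ large enough for (2). Obtain $\tilde P$ by negating the first $s$ entries. Let $a_t$ be a Gaussian autoregression. Consider the stream that equals $Pa_t$ at even times and $\tilde Pa_t$ at odd times. Either subspace explains it, with at most $\alpha/2+1$ outliers per row and window. Since $\|PP'-\tilde P\tilde P'\|\ge\sqrt{2s/n}$, no estimate is within $\zeta<\sqrt{s/(2n)}$ of both.

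**The delay.** Take no outliers and Gaussian innovations. Let $P$ be uniformly random; it satisfies (2) with high probability if $s(r+\log n)/n$ is small. Given fewer than $r$ frames, its span still contains a uniformly random direction orthogonal to them. So $r$ frames are necessary.

Next, start from zero and let each innovation vanish with probability $1/2$. The first $k$ frames after the start are all zero with probability at least $2^{-k}$, whatever $P$ is. A failure probability of $n^{-10}$ thus requires $k\ge10\log_2n-1$.

**Plain $\ell_1$ regression.** This decoder fails on a random walk even when the coefficients are known.

**Proposition 5.1.** Let $a_0=0,a_1,\dots,a_\alpha$ be a standard Gaussian random walk in $\mathbb R^r$. Let $T$ consist of the last $k$ times, where $9\alpha r^{-1/3}\le k\le\alpha$. With probability at least $0.8$, some $h$ satisfies
$$\sum_{t\in T}|h'a_t|>\sum_{t\notin T}|h'a_t|.$$
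Consequently, if the outliers equal $h'a_t$ on $T$, the true regression vector does not minimize the $\ell_1$ loss.

*Proof.* Put $t_*=\alpha-k$, $v=\sum_{t\in T}(a_t-a_{t_*})$ and $h=v/\|v\|$. The entries of $v$ are independent Gaussians with variance $\sum_{i\le k}i^2\ge k^3/3$. By Chebyshev's inequality, $\|v\|\ge\sqrt{k^3r/6}>10\alpha^{3/2}$ except with probability $8/r\le8/729$.

The vector $h$ is independent of $a_0,\dots,a_{t_*}$. Hence $W:=k|h'a_{t_*}|+\sum_{t\le t_*}|h'a_t|$ has mean at most $\alpha^{3/2}$, and $W\le10\alpha^{3/2}$ except with probability $0.1$. Finally, the difference between the two sums in the statement is at least $\|v\|-W$. ∎

**Whitening followed by $\ell_1$ regression.** Take a scalar Gaussian walk with increments $z_t$, and corrupt every third frame. A large outlier $S$ at time $t$ adds $S$ and $-S$ to two consecutive differences. With the appropriate sign of $S$, a unit error in the regression coefficient changes their total loss by $-|z_t-z_{t+1}|$. The remaining difference of the triple contributes $|z_{t+2}|$. The mean change per triple is $(1-\sqrt2)\sqrt{2/\pi}<0$. So this method fails on long windows at row fraction $1/3$, even with $b$ known.

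## VI. Main Lemmas and Proof of Theorem 4.3

From now on, $c$ and $C$ denote positive constants that depend only on $(\eta,\rho)$ in case (a), and only on $\eta$ in case (b). We take $C_1$ large in terms of these constants. In case (a) we condition on the supports, which leaves the law of $(a_t)$ unchanged.

Fix a pure window, relabel its times as $[0,\alpha]$, and drop the index $j$. Write
$$Z=[\tilde a_t-\tilde a_{t-1}]_{t=1}^\alpha,\qquad D=P\Lambda^{1/2}Z,\qquad R=[S_t-S_{t-1}]_{t=1}^\alpha.$$
Then $Y=D+R$, and each column of $R$ has at most $2s$ nonzero entries. The row space of $D$ is $V:=\{Z'h\}$.

Call row $i$ *light* if $R^i$ has at most $\sigma^2\alpha/16$ nonzero entries, and *heavy* otherwise. There are at most $32s/\sigma^2$ heavy rows. Call a matrix $\tilde D$ *admissible* if all its rows lie in $V$ and its light rows equal those of $D$.

**Lemma 6.1 (spread of the increments).** Outside an event of probability $e^{-c\alpha}$, and on $\mathcal G$ in case (b), all $h$ satisfy
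$$\|Z'h\|_1\ge\frac{p\alpha}8\|h\|,\qquad\|Z'h\|\le17\eta\sqrt\alpha\,\|h\|.\tag{4}$$
In particular, $\|y\|_1\ge\sigma\sqrt\alpha\|y\|$ for all $y\in V$.

**Lemma 6.2 (row regression).** Suppose that $\|X-\tilde D\|\le\Delta$ for an admissible $\tilde D$. Let $i$ be any row. Let $\Psi$ be a seminorm with $\Psi(y)\le A\|y\|$ for all $y$, and suppose that for some $\gamma>0$,
$$\Psi(R^i+y)\ge\Psi(R^i)+\gamma\|y\|\quad\text{for all }y\in V.$$
Then $\|\operatorname{Reg}(\Psi,Y^i,X)-D^i\|\le(2+4A/\gamma)\kappa\Delta$.

**Lemma 6.3 (exponential decay).** If (4) holds, then every program (3) is feasible, and for each $k\le K$ there is an admissible $\tilde D_k$ with $\|X_k-\tilde D_k\|\le\Delta_k$. Moreover, every light row satisfies
$$\|\operatorname{Reg}(\|\cdot\|_1,Y^i,X_k)-D^i\|\le10\kappa\Delta_k/\sigma.\tag{5}$$

**Lemma 6.4 (margins).** In case (a), let $\tau=1/(1-b)\in[1,\infty]$, and fix $T\subset[0,\alpha]$ with $|T|\le\rho\alpha$. With probability at least $1-e^{-c\alpha}$, the following hold for all $h$ and all $S\in\mathbb R^{\alpha+1}$ supported on $T$, where $x=(h'\tilde a_t)_{t=0}^\alpha$.

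1. If $\tau\le N_1$, then $F_1(S+x)-F_1(S)\ge c\alpha\|h\|$.
2. If $\tau\ge N$, then $F_2(S+x)-F_2(S)\ge c\alpha\|h\|$.
3. If $\tau\ge N_1$, then $H(x)\ge c\alpha\|h\|$.
4. If $\tau\le N$, then $-H(x)\ge c\alpha\|h\|$.

**Lemma 6.5 (projected CS).** Let $P$ be any basis matrix with $\kappa_1(P)\le\kappa$. If $\|\hat\Pi_{(t)}-PP'\|\le\zeta$, then
$$\|e_t\|\le4\|(I-PP')L_t\|+4\zeta\|L_t\|.$$

*Proof of Theorem 4.3.* Apply Lemma 6.1 to each pure window. In case (a), also apply Lemma 6.4 to the outlier support of each row of each pure window. The total failure probability is at most $t_{\max}(n+1)e^{-c\alpha}\le n^{-10}$. We work on the remaining event, intersected with $\mathcal G$ in case (b).

*Step 1: the rows.* We claim that on a pure window
$$\|\hat D^i-D^i\|\le C\alpha\kappa\Delta_K\quad\text{for all }i.\tag{6}$$
In case (b), $R^i$ has at most $2\rho\alpha\le\sigma^2\alpha/16$ nonzero entries. So all rows are light, and (5) gives (6).

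In case (a), let $y=Z'h$. Up to additive constants, $\bar y$ equals $(h'\tilde a_t)_t$ and $\overline{R^i}$ equals the outlier sequence of row $i$. By Lemma 6.4 and (4),
$$\Psi_m(R^i+y)-\Psi_m(R^i)\ge c\sqrt\alpha\|y\|$$
for $m=1$ if $\tau\le N_1$, and for $m=2$ if $\tau\ge N$. Also, $\Psi_m(\cdot)\le C\alpha^{3/2}\|\cdot\|$. By Lemmas 6.2 and 6.3, the candidate $u_m$ satisfies the bound in (6) in the corresponding range of $\tau$. This settles $N\le\tau\le N_1$, where both candidates are accurate.

Both candidates have the form $X_K'w$ with $\|w\|\le2\kappa$. Hence $u_2-u_1$ is within $4\kappa\Delta_K$ of some $y\in V$. The map $y\mapsto H(\bar y)$ is $C\sqrt\alpha$-Lipschitz.

Suppose that $\tau>N_1$, so that $u_2$ is accurate. If the algorithm selects $u_1$, then Lemma 6.4(3) and (4) give
$$c\sqrt\alpha\|y\|\le H(\bar y)\le H(\bar u_2-\bar u_1)+C\sqrt\alpha\,\kappa\Delta_K\le C\sqrt\alpha\,\kappa\Delta_K.$$
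Thus $\|u_1-u_2\|\le C\kappa\Delta_K$, and (6) holds. If $\tau<N$, the same argument applies to $-H$ with the candidates exchanged.

*Step 2: the subspace.* By (6) and the choice of $K$,
$$\|\hat D-D\|\le C\zeta\sqrt{\lambda^-}/\alpha\le\zeta d/6.$$
By (4), $\|Z'h\|\ge p\sqrt\alpha\|h\|/8$. So $D$ has column space $\operatorname{span}(P)$, and its nonzero singular values are at least $d$. By Weyl's inequality, the returned projector $\Pi$ has the same rank as $P$, and $\|(I-\Pi)\hat D\|\le\|\hat D-D\|$. Therefore
$$\|\Pi-PP'\|=\|(I-\Pi)P\|\le\frac{\|(I-\Pi)D\|}d\le\frac{2\|\hat D-D\|}d\le\frac\zeta3.$$

*Step 3: tracking.* Segment $j$ contains two consecutive windows, the second of which ends by time $t_j+3\alpha-1$. Their outputs differ by at most $2\zeta/3$, so the second is accepted. Every later acceptance before $t_{j+1}$ also comes from a window inside segment $j$. With Lemma 6.5, this proves conclusion 1.

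Now let $j\ge1$ and $t\in[t_j,t_j+3\alpha)$. The two windows compared at the most recent acceptance lie in $[t_{j-1},t_{j+1})$. At most one of them straddles the change, so the other is pure. Hence $\hat\Pi_{(t)}$ is within $\zeta/3+2\zeta/3$ of $P_{j-1}P_{j-1}'$ or of $P_jP_j'$. In either case Lemma 6.5 gives conclusion 2.

Conclusion 3 follows from $\|e_t\|_\infty\le\|e_t\|$. ∎

## VII. Proofs of Lemmas 6.1–6.3 and 6.5

### A. Proof of Lemma 6.1

Let $\Xi=[\xi_t]_{t=1}^\alpha$. Successive conditioning shows that $h'\Xi u$ is $\eta$-sub-Gaussian for unit $h,u$. So $\|\Xi\|\le8\eta\sqrt\alpha$ except with probability $e^{-\alpha}$.

Model 3.1 has the form of Model 3.2, with
$$g_t=-(1-b)b^{t-1}\tilde a_0-(1-b)\sum_{u=1}^{t-1}b^{t-1-u}\xi_u.$$
The first term forms a matrix of norm at most $\sqrt{1-b}\,\|\tilde a_0\|$. The second is a convolution of $\Xi$ with a sequence of $\ell_1$ norm at most one. By (1) and Lemma 2.2(2), $\|[g_t]\|\le9\eta\sqrt\alpha$ except with probability $e^{-c\alpha}$. In case (b) this bound holds on $\mathcal G$. In both cases $\|Z\|\le17\eta\sqrt\alpha$.

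Fix a unit vector $h$. By Lemma 2.2(1), each event $|h'(g_t+\xi_t)|\ge1/2$ has conditional probability at least $p$ given the past. By the Azuma–Hoeffding inequality, at least $p\alpha/2$ of these events occur, except with probability $e^{-p^2\alpha/2}$. Then $\|Z'h\|_1\ge p\alpha/4$.

Take a union bound over a $\sigma$-net, using $\alpha\ge C_1r$. Passing from the net to the sphere loses at most $\sqrt\alpha\|Z\|\sigma\le p\alpha/8$. ∎

### B. Proof of Lemma 6.2

Let $P_\circ$ be $P$ with its heavy rows set to zero. Then $P_\circ'P_\circ\succeq(1-\bar s\kappa^2)I\succeq I/4$. The vector $w=P_\circ(P_\circ'P_\circ)^{-1}P^i$ is supported on the light rows, has norm at most $2\kappa$, and satisfies $P'w=P^i$. Hence $\tilde D'w=D'w=D^i$.

Let $\hat w$ be the minimizer, and put $y=D^i-\tilde D'\hat w\in V$. For any feasible vector, replacing $X$ by $\tilde D$ changes the objective by at most $2A\kappa\Delta$. Thus
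$$\Psi(R^i+y)\le\Psi(Y^i-X'\hat w)+2A\kappa\Delta\le\Psi(Y^i-X'w)+2A\kappa\Delta\le\Psi(R^i)+4A\kappa\Delta.$$
It follows that $\|y\|\le4A\kappa\Delta/\gamma$. Finally, $\|X'\hat w-D^i\|\le\|y\|+2\kappa\Delta$. ∎

### C. Proof of Lemma 6.3

Each column of $D$ has at most a fraction $2s\kappa^2$ of its squared norm on the support of the corresponding column of $R$. Hence $\|D\|\le2\|Y\|_F=\Delta_0$, and we may take $\tilde D_0=D$.

Suppose that $\tilde D_k$ exists. Let $i$ be light and $y\in V$. By Cauchy–Schwarz, the $\ell_1$ norm of $y$ on the support of $R^i$ is at most $\sigma\sqrt\alpha\|y\|/4$. So
$$\|R^i+y\|_1-\|R^i\|_1\ge\|y\|_1-\tfrac12\sigma\sqrt\alpha\|y\|\ge\tfrac12\sigma\sqrt\alpha\|y\|.$$
Lemma 6.2 with $A=\sqrt\alpha$ now gives (5).

Let $k<K$, and write $U^i=X_k'\hat w_i$. Define $\tilde D_{k+1}^i=D^i$ for light rows and $\tilde D_{k+1}^i=\tilde D_k'\hat w_i$ for heavy rows. This matrix is admissible. Every row of $E:=U-\tilde D_{k+1}$ has norm at most $\delta_k$: light rows by (5), and heavy rows because $2\kappa\Delta_k\le\delta_k$.

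Let $\Omega$ be the indicator matrix of the union of the support of $R$ and the heavy rows. Its column sums are at most $2s+32s/\sigma^2\le\bar s$. Where $\Omega=0$ we have $Y=\tilde D_{k+1}$. Therefore $q=\Omega$ satisfies (3).

For any solution $q$ of (3), checking separately the entries with $\Omega=0$ and $\Omega=1$ gives
$$X_{k+1}-\tilde D_{k+1}=\max(q,\Omega)\circ E+\Omega\circ\big((1-q)\circ(Y-U)\big).$$
The column sums of $\max(q,\Omega)$ are at most $2\bar s$. By (3), the rows of $(1-q)\circ(Y-U)$ have norm at most $\delta_k$. Lemma 2.1 yields
$$\|X_{k+1}-\tilde D_{k+1}\|\le(\sqrt2+1)\sqrt{\bar s}\,\delta_k\le\frac{25\kappa\sqrt{\bar s}}\sigma\Delta_k\le\Delta_{k+1}.\qquad∎$$

### D. Proof of Lemma 6.5

Put $\Phi=I-\hat\Pi_{(t)}$. Optimality of $\hat S_t$ gives
$$\kappa\|S_t+e_t\|_1+\|\Phi L_t-\Phi e_t\|\le\kappa\|S_t\|_1+\|\Phi L_t\|.$$
Since $\|S_t+e_t\|_1\ge\|S_t\|_1+\|e_t\|_1-2\sqrt s\|e_t\|$, it follows that
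$$\kappa\|e_t\|_1+\|\Phi e_t\|\le2\kappa\sqrt s\|e_t\|+2\|\Phi L_t\|.$$
On the other hand, $\|P'e_t\|\le\kappa\|e_t\|_1$, so
$$\|e_t\|\le\|\Phi e_t\|+\kappa\|e_t\|_1+\zeta\|e_t\|.$$
Because $\zeta+2\kappa\sqrt s\le1/2$, we obtain $\|e_t\|\le4\|\Phi L_t\|$. Finally, $\|\Phi L_t\|\le\|(I-PP')L_t\|+\zeta\|L_t\|$. ∎

## VIII. Proof of Lemma 6.4

We first bound the change in each loss from below by a function that does not involve the outlier values. We then estimate the mean of that function and prove uniform concentration.

### A. Removing the outlier values

For $t\in\mathbb Z$, let $\theta_k(t):=|T\cap[t,t+m_k)|/m_k$. For blocks inside the window, let
$$o_k(t):=\frac1{m_k}\sum_{u=0}^{m_k-1}|x_{t+u}-x_t|.$$

**Lemma 8.1.** For every $x$ and every $S$ supported on $T$,
$$\varphi_{k,t}(S+x)-\varphi_{k,t}(S)\ge\big(1-2\max\{\theta_k(t),\theta_k(t+\ell_k)\}\big)|x_{t+\ell_k}-x_t|-o_k(t)-o_k(t+\ell_k).\tag{7}$$

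*Proof.* Replace $x$ on each of the two blocks by its value at the start of that block. This changes $\varphi_{k,t}(S+x)$ by at most $o_k(t)+o_k(t+\ell_k)$. So we may assume that $x$ is constant on each block.

Let $\theta$ be the maximum in (7). For $i=1,2$, let $f_i(v)$ be the average of $|S_u+v|$ over block $i$. Using an optimal $\mu$, we can write
$$\varphi_{k,t}(S+x)=f_1(v_1)+f_2(v_2),\qquad v_2-v_1=x_{t+\ell_k}-x_t.$$
Let $v_0$ be the point closest to zero on the line segment from $v_1$ to $v_2$. Then $|v_i|-|v_0|=|v_i-v_0|$ for $i=1,2$.

On moving from $v_0$ to $v_i$, each term of $f_i$ with $u\notin T$ increases by exactly $|v_i-v_0|$. Each other term decreases by at most that amount. Thus $f_i(v_i)-f_i(v_0)\ge(1-2\theta)|v_i-v_0|$.

Add the two inequalities. The result follows because $|v_1-v_0|+|v_2-v_0|=|v_2-v_1|$ and $f_1(v_0)+f_2(v_0)\ge\varphi_{k,t}(S)$. ∎

Let $G_2(x)$ be the sum of the right sides of (7), with the same weights and ranges as in $F_2$. Then
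$$F_2(S+x)-F_2(S)\ge G_2(x).\tag{8}$$
Also let $G_1(x,\mu):=\sum_{t\notin T}|x_t-\mu|-\sum_{t\in T}|x_t-\mu|$. The triangle inequality and $F_1(S)\le\|S\|_1$ give
$$F_1(S+x)-F_1(S)\ge\inf_\mu G_1(x,\mu).\tag{9}$$

The next bound does not grow with the number of scales.

**Lemma 8.2.** $\displaystyle\sum_{k=1}^Q\sum_{t\in\mathbb Z}|\theta_k(t+\ell_k)-\theta_k(t)|^2\le60|T|.$

*Proof.* At frequency $u\in[-\pi,\pi]$, averaging over $m$ points has a Fourier multiplier of modulus at most $\min(1,\pi/(m|u|))$. Differencing at lag $\ell$ has one of modulus at most $\min(2,\ell|u|)$. By Parseval's identity for the indicator of $T$, it suffices to show that
$$\sum_k\min\Big(1,\frac\pi{Q^{k-1}|u|}\Big)^2\min(2,Q^k|u|)^2\le60.$$
The terms with $Q^k|u|\le1$ are bounded by a geometric series with sum at most $4/3$. The terms with $Q^{k-1}|u|\ge1$ are bounded by one with sum at most $16\pi^2/3$. At most one term remains, and it is at most $4$. ∎

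### B. Mean values

Fix $h$ and put $\nu_t=h'\xi_t$, so that $x_t=bx_{t-1}+\nu_t$. Let $x^\circ$ follow the same recursion from a different starting value. If $b<1$, take $x_0^\circ=\sum_{u\ge0}b^u\nu_{-u}$, where the $\nu_{-u}$ are new independent copies of $\nu_1$. If $b=1$, take $x_0^\circ=0$.

Then $x^\circ$ has stationary increments, and it is stationary when $b<1$. Also, $\mathbf E\sqrt{1-b}\,|x_0^\circ|\le\eta\|h\|$.

For unit $h$, put $\chi_\ell:=\mathbf E|x^\circ_{t+\ell}-x^\circ_t|$. We claim that
$$\chi_\ell\le2\eta\sqrt{\min(\ell,\tau)}\ \text{ for all }\ell,\qquad\chi_\ell\ge c_0\sqrt\ell\ \text{ for }\ell\le\tau.\tag{10}$$
The variance of the increment is $2\mathbf E\nu_1^2\,(1-b^\ell)/(1-b^2)$ if $b<1$, and $\ell\,\mathbf E\nu_1^2$ if $b=1$. This gives the upper bound. For the lower bound, write
$$x^\circ_{t+\ell}-x^\circ_t=\sum_{u=0}^{\ell-1}b^u\nu_{t+\ell-u}+(b^\ell-1)x_t^\circ.$$
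If $\ell\le\tau$, then $b\ge1-1/\ell$, so each $b^u$ in the sum is at least $1/3$. Condition on $x_t^\circ$, divide by $(\sum_ub^{2u})^{1/2}\ge\sqrt\ell/3$, and apply Lemma 2.2(1).

Set $\gamma:=c_0\varepsilon/4$. We show that each of $G_1$, $G_2$, $H$ and $-H$, evaluated at $x^\circ$, has mean at least $\gamma\alpha$ in its range of $\tau$. For $G_1$ the pair $(h,\mu)$ has norm one. For the others, $h$ has norm one. We may assume $\alpha\ge\max(4N/\varepsilon,2N_1)$.

*$G_1$, for $\tau\le N_1$.* By stationarity, $\mathbf E|x_t^\circ-\mu|$ does not depend on $t$. It is at least $p\|h\|/2$ by Lemma 2.2(1), and at least $|\mu|$ by Jensen's inequality. Hence it is at least $c_0$, and
$$\mathbf EG_1\ge(\alpha+1-2|T|)c_0\ge c_0\varepsilon\alpha.$$

*$G_2$, for $\tau\ge N$.* Sums over $t$ here run over $[0,\alpha-2N]$. Put $\iota_k:=\sum_t|\theta_k(t+\ell_k)-\theta_k(t)|$. Use $2\max(u,v)=u+v+|u-v|$ and $\sum_{t\in\mathbb Z}\theta_k(t)=|T|$ to get
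$$\sum_t\big(1-2\max\{\theta_k(t),\theta_k(t+\ell_k)\}\big)\ge\alpha-2N-2|T|-\iota_k\ge\frac{\varepsilon\alpha}2-\iota_k.$$
By Cauchy–Schwarz and Lemma 8.2, $\sum_k\iota_k\le\sqrt{60Q\alpha|T|}\le6\alpha\sqrt Q$.

Since $\ell_k\le N\le\tau$, (10) gives $c_0\le\chi_{\ell_k}/\sqrt{\ell_k}\le2\eta$ and $\mathbf Eo_k(t)\le2\eta\sqrt{\ell_k/Q}$. Therefore
$$\mathbf EG_2\ge\sum_{k=1}^Q\Big(\frac{c_0\varepsilon\alpha}2-2\eta\iota_k-\frac{4\eta\alpha}{\sqrt Q}\Big)\ge Q\alpha\Big(\frac{c_0\varepsilon}2-\frac{16\eta}{\sqrt Q}\Big)\ge Q\gamma\alpha.$$

*$H$ and $-H$.* The sum defining $H$ has at least $\alpha/2$ terms, each with mean $\chi_{N_1}-\vartheta\chi_1$. If $\tau\ge N_1$, this mean is at least $c_0\sqrt{N_1}-2\eta\vartheta\ge2\eta\vartheta$. If $\tau\le N$, it is at most $2\eta\sqrt N-\vartheta c_0=-2\eta\sqrt N$.

### C. Uniform concentration

Any sequence with $x_t=bx_{t-1}+\nu_t$ satisfies
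$$\sum_{t=1}^\alpha|x_t-x_{t-1}|\le2\|\nu\|_1+(1-b^\alpha)|x_0|\le2\|\nu\|_1+\sqrt{(1-b)\alpha}\,|x_0|.$$
If $\tau\le N_1\le\alpha$, it also satisfies
$$\|x\|_1\le\tau(\|\nu\|_1+|x_0|)\le N_1\big(\|\nu\|_1+\sqrt{(1-b)\alpha}\,|x_0|\big).$$

The functions $G_2$ and $H$ are linear combinations of terms $|x_u-x_t|$ with $|u-t|\le N_1$ and coefficients bounded by $C$. So they are $C$-Lipschitz for the $\ell_1$ norm of the increments. The function $G_1$ is $1$-Lipschitz for the $\ell_1$ norm of $x$.

Let $G$ be any of the four functions, in its range of $\tau$, and fix $\mu=0$ unless $G=G_1$. Regard $G$ as a function of $(\nu,x_0,\mu)$. By linearity of the recursion, there is a constant $\Gamma=\Gamma(\eta,\rho)$ such that
$$|G(\nu,x_0,\mu)-G(\tilde\nu,\tilde x_0,\tilde\mu)|\le\Gamma\Big(\|\nu-\tilde\nu\|_1+\sqrt{(1-b)\alpha}\,|x_0-\tilde x_0|+\alpha|\mu-\tilde\mu|\Big).\tag{11}$$

For a unit vector $v=(h,\mu)$, put $G^0(v):=G(\Xi'h,0,\mu)$. By Sec. VIII-B and (11),
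$$\mathbf EG^0(v)\ge\gamma\alpha-\Gamma\eta\sqrt\alpha\ge7\gamma\alpha/8.$$
Take a $\delta$-net of these unit vectors with $\delta=\gamma/(72\Gamma\eta)$. By Lemma 2.2(4), $G^0\ge3\gamma\alpha/4$ on the net, except with probability
$$(1+2/\delta)^{r+1}\exp\big(-\gamma^2\alpha/(256\Gamma^2\eta^2)\big).$$
When $\|\Xi\|\le8\eta\sqrt\alpha$, (11) shows that $G^0$ is $9\Gamma\eta\alpha$-Lipschitz in $v$. Hence $G^0\ge5\gamma\alpha/8$ on the whole sphere.

Restoring the true starting value $x_0=h'\tilde a_0$ changes $G$ by at most $\Gamma\sqrt{(1-b)\alpha}\,\|\tilde a_0\|$. By (1) and Lemma 2.2(2), this is at most $\gamma\alpha/8$, except with probability $5^r\exp(-\gamma^2\alpha/(512\Gamma^2\eta^2))$.

Since $\alpha\ge C_1r$, all the exceptional probabilities sum to at most $e^{-c\alpha}$. By positive homogeneity, on the remaining event
$$G\ge\tfrac12\gamma\alpha\|(h,\mu)\|\ge\tfrac12\gamma\alpha\|h\|$$
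for all $(h,\mu)$. Together with (8) and (9), this proves Lemma 6.4. ∎

## Appendix

### A. Proof of Lemma 2.1

For a unit vector $u$, Cauchy–Schwarz gives
$$\sum_t\Big(\sum_iu_iq_{it}E_{it}\Big)^2\le\sum_t\Big(\sum_iq_{it}^2\Big)\Big(\sum_iu_i^2E_{it}^2\Big)\le k\sum_iu_i^2\|E^i\|^2\le k\delta^2.\qquad∎$$

### B. Proof of Lemma 2.2

1. Put $W=X+g$. Then $\mathbf EW^2\ge1+g^2$, and $\mathbf EW^4\le8(16\eta^4+g^4)\le128\eta^4(\mathbf EW^2)^2$. The Paley–Zygmund inequality gives $\mathbf P(W^2\ge\mathbf EW^2/4)\ge(9/16)/(128\eta^4)\ge p$.
2. The norm $\|v\|$ is at most twice the maximum of $h'v$ over a $1/2$-net. Apply the Chernoff bound at each net point.
3. The norm $\|B\|$ is at most twice the maximum of $h'Bu$ over two $1/4$-nets. So the probability is at most $9^{2\alpha}e^{-8\alpha}\le e^{-\alpha}$.
4. Let $f$ be a $\Gamma$-Lipschitz function of one coordinate $X_t$, and let $\tilde X_t$ be an independent copy. By Jensen's inequality and symmetry,
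$$\mathbf Ee^{\lambda(f(X_t)-\mathbf Ef(X_t))}\le\mathbf E\cosh\big(\lambda(f(X_t)-f(\tilde X_t))\big)\le\mathbf E\cosh\big(\lambda\Gamma(X_t-\tilde X_t)\big)\le e^{\lambda^2\Gamma^2\eta^2}.$$
Apply this to each increment of the Doob martingale of $G(X)$, and optimize the Chernoff bound. ∎

## References

[1] J. Zhan, N. Vaswani and C. Qiu, "Performance guarantees for ReProCS – correlated low-rank matrix entries case," arXiv:1405.5887, 2014.

[2] E. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[3] C. Qiu, N. Vaswani, B. Lois and L. Hogben, "Recursive robust PCA or recursive sparse recovery in large but structured noise," *IEEE Trans. Inf. Theory*, 2014.

[4] B. Lois and N. Vaswani, "A correctness result for online robust PCA," arXiv:1409.3959.

[5] J. Zhan, B. Lois and N. Vaswani, "Online (and offline) robust PCA: novel algorithms and performance guarantees," arXiv:1601.07985.

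[6] P. Narayanamurthy and N. Vaswani, "Nearly optimal robust subspace tracking," arXiv:1712.06061.

[7] P. Narayanamurthy and N. Vaswani, "Fast robust subspace tracking via PCA in sparse data-dependent noise," arXiv:2006.08030.

[8] J. Bai and S. Ng, "A PANIC attack on unit roots and cointegration," *Econometrica*, 2004.

[9] J. Peng et al., "Exact decomposition of joint low rankness and local smoothness plus sparse matrices," arXiv:2201.12592.

[10] W. Kong, M. Qiao and R. Sen, "A combinatorial approach to robust PCA," arXiv:2311.16416.

[11] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, "Non-convex robust PCA," arXiv:1410.7660.

[12] P. Awasthi, M.-F. Balcan and P. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, 2017.

[13] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

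[14] A. Belloni, V. Chernozhukov and L. Wang, "Square-root lasso: pivotal recovery of sparse signals via conic programming," *Biometrika*, 2011.

[15] R. Koenker, "Quantile regression for longitudinal data," *J. Multivariate Anal.*, 2004.

[16] M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht, "Learning without mixing: towards a sharp analysis of linear system identification," *COLT*, 2018.

[17] R. Jones, I. Ostrovskii and J. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory Dynam. Systems*, 1996.

[18] K. Bhatia, P. Jain, P. Kamalaruban and P. Kar, "Efficient and consistent robust time series analysis," arXiv:1607.00146.

[19] A. K. Ruwanpathirana and H. Tyagi, "RobustLDS: learning linear dynamical systems under adversarial corruptions," arXiv:2610.11906.

[20] A. Kontorovich, "Concentration in unbounded metric spaces and algorithmic stability," *ICML*, 2014.
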